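# Sharp iteration complexity of damped conjugate gradient methods on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a strictly convex quadratic with exact line searches, the three-term direction of Chen, Cao and Yang is a conjugate gradient direction whose Hestenes–Stiefel parameter is multiplied by a weight $t$. For every constant $t\in[0,1]$, we determine the worst-case number of iterations needed to reduce the objective error by a factor $\varepsilon\le 1/2$. Over all dimensions, Hessians of condition number at most $\kappa$ (where $\kappa\ge2$), starting points and initial descent directions, this number is, up to absolute constants,
$$|2t-1|\,\kappa\ln(1/\varepsilon)+\big(\kappa\ln(1/\varepsilon)\big)^{2/3}+\sqrt{\kappa}\,\ln(1/\varepsilon).$$
For $t\le1/2$ the same formula holds when the first direction is the negative gradient. At fixed accuracy the smallest order in the formula is $\kappa^{2/3}$, attained at $t=1/2$. We also show that a continuous adaptive rule with weights in a fixed interval $[\tau,1/2]$, $\tau>0$, can improve this order by at most a factor $(\ln\kappa)^{1/3}$. The slow examples come from a topological argument combined with almost conserved quantities of the gradient sequence.

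**Keywords:** Conjugate gradient; Sufficient descent condition; Iteration complexity; Lower bound; Convex quadratic optimization

## 1 Introduction

We study the problem
$$\min f(x),\quad x\in\mathbb R^n,\tag{1}$$
where $f$ is smooth. Conjugate gradient methods approach it through the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{2}$$
where $g_k=\nabla f(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The parameter of Hestenes and Stiefel [8] is $\beta_k^{\rm HS}=g_{k+1}^{\rm T}y_k/d_k^{\rm T}y_k$.

Let $f$ be a strictly convex quadratic whose Hessian has condition number $\kappa$. With exact line searches and $d_0=-g_0$, the Hestenes–Stiefel method reduces the error by a factor $\varepsilon$ in $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations. Steepest descent needs order $\kappa\ln(1/\varepsilon)$ in the worst case [1].

The assumption $d_0=-g_0$ matters, because an unrestarted method reaches the neighborhood of a minimizer with whatever direction it has accumulated. Crowder and Wolfe [4] and Powell [12] showed that other initial directions can replace finite termination by linear convergence. For general smooth strongly convex functions, Das Gupta et al. [6] obtained non-asymptotic bounds for two classical methods, together with examples on which they are no better than steepest descent. Karimi and Vavasis [9] recovered acceleration by adding accelerated gradient steps.

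Another line of work modifies (2) to guarantee descent. Following Yao and Ning [13] among others, Chen, Cao and Yang [3] take $d_{k+1}=-Q_{k+1}g_{k+1}$. Their matrix can be written as
$$Q_{k+1}=(1-t_k)I+t_kP_k^{\rm T}P_k,\qquad P_k=I-\frac{y_ks_k^{\rm T}}{y_k^{\rm T}s_k},\tag{3}$$
where $t_k$ is their parameter $t_{k_1}$. For $0\le t_k\le1$ this gives $g_{k+1}^{\rm T}d_{k+1}\le-(1-t_k)\|g_{k+1}\|^2$. Guided by the Dai–Liao condition [5], they choose
$$t_k=1-\frac{s_k^{\rm T}g_{k+1}}{y_k^{\rm T}g_{k+1}}\tag{4}$$
when this number lies in $(-1,1)$, and $t_k=0$ otherwise. They compute the step by Andrei's acceleration scheme [2].

On a quadratic that scheme is an exact line search. Hence $s_k^{\rm T}g_{k+1}=0$, and (3) gives the damped direction
$$d_{k+1}=-g_{k+1}+t_k\beta_k^{\rm HS}d_k.\tag{5}$$
Formula (4) then takes the excluded value $1$, so the rule returns $0$. Quadratics thus lie exactly at the point where the rule jumps from one end of $[0,1]$ to the other. This suggests a question about the weights in between: how many iterations does a given descent constant $1-t$ cost?

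Put $\Lambda=\ln(1/\varepsilon)$, with $\varepsilon\le1/2$ and $\kappa\ge2$. For a constant weight $t\in[0,1]$ and an arbitrary initial descent direction, we prove that the worst-case cost on quadratics has order
$$|2t-1|\,\kappa\Lambda+(\kappa\Lambda)^{2/3}+\sqrt\kappa\,\Lambda.\tag{6}$$
For $t\le1/2$ this remains true under the restriction $d_0=-g_0$.

The main point is the middle term, which an asymptotic convergence factor cannot detect. At $t=1/2$ the last term dominates only when $\varepsilon\le e^{-\sqrt\kappa}$. Merely halving the error can take order $\kappa^{2/3}$ iterations, already in dimension $O(\kappa^{1/3})$. Up to a factor $(\ln\kappa)^{1/3}$, the same obstruction applies to every continuous adaptive rule with weights in a fixed interval $[\tau,1/2]$, $\tau>0$. We know of no published matching bounds for (5) with $0<t<1$.

Section 2 states the method and derives its identities. Section 3 proves the upper bound. Section 4 constructs the worst-case examples and completes the proof of (6). Section 5 concludes.

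## 2 The damped conjugate gradient method

From now on $f(x)=\frac12x^{\rm T}Ax$, where $A$ is symmetric with spectrum in $[\mu,\kappa\mu]$ and $\mu>0$. Placing the minimizer at the origin loses no generality. Arithmetic is exact.

**Algorithm 1**

*Step 0.* Choose $x_0$ and $d_0$ with $g_0^{\rm T}d_0<0$. Set $k:=0$.

*Step 1.* Set $\alpha_k=-g_k^{\rm T}d_k/d_k^{\rm T}Ad_k$ and $x_{k+1}=x_k+\alpha_kd_k$. If $g_{k+1}=0$, stop.

*Step 2.* Choose $t_k\in[0,1]$ and compute $d_{k+1}$ by (5). Set $k:=k+1$ and return to Step 1.

We call $d_0=-g_0$ the *standard start*. Put
$$F_k=2f(x_k),\qquad D_k=F_k-F_{k+1}=s_k^{\rm T}As_k,\qquad \theta_k=2t_k-1,$$
with $F_k=0$ after termination. While the gradients are nonzero, define
$$u_k=\frac{g_k}{\|g_k\|},\qquad w_k=\frac{s_k}{\sqrt{D_k}},\qquad h_k=u_{k+1}^{\rm T}Aw_k,\qquad \nu_k=\frac{\|g_{k+1}\|}{\sqrt{D_k}}.\tag{7}$$
Then $w_k^{\rm T}Aw_k=1$ and $u_{k+1}^{\rm T}w_k=0$. The Cauchy–Schwarz inequality gives $h_k^2\le u_{k+1}^{\rm T}Au_{k+1}\le\kappa\mu$.

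**Lemma 2.1** *Let $k\ge1$ and $g_k\ne0$, and write $t=t_{k-1}$, $h=h_{k-1}$. Then $D_k=\alpha_k\|g_k\|^2$ and*
$$w_k=\sqrt{\alpha_k}\,(thw_{k-1}-u_k),\tag{8}$$
$$1/\alpha_k=u_k^{\rm T}Au_k-(2t-t^2)h^2\ge(1-t)^2h^2,\tag{9}$$
$$-g_{k+1}^{\rm T}g_k=q_kD_k,\qquad\text{where } q_k:=t(1-t)h^2.\tag{10}$$

*Proof* Formula (5) reads $d_k=\|g_k\|(thw_{k-1}-u_k)$. Hence $g_k^{\rm T}d_k=-\|g_k\|^2$, which gives the formula for $D_k$ and then (8). Expanding $w_k^{\rm T}Aw_k=1$ gives (9). Finally,
$$g_{k+1}^{\rm T}g_k=\|g_k\|^2+\alpha_kg_k^{\rm T}Ad_k=D_k\big(1/\alpha_k+th^2-u_k^{\rm T}Au_k\big)=-q_kD_k.\qquad\square$$

**Lemma 2.2** *Let $k\ge1$ and $g_{k+1}\ne0$. Put $a_k=q_k/\nu_k^2\ge0$ and $\gamma_k=-u_{k+1}^{\rm T}u_k$. Then*
$$Aw_k=\nu_ku_{k+1}-u_k/\sqrt{\alpha_k},\qquad h_k=\nu_k(1+a_k),\tag{11}$$
$$\gamma_k=a_k\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \gamma_k^2=a_kq_k\alpha_k.\tag{12}$$
*If $q_k>0$, then also*
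$$h_k^2=4q_k\cosh^2\!\big(\tfrac12\ln a_k\big)=(1-\theta_{k-1}^2)\cosh^2\!\big(\tfrac12\ln a_k\big)\,h_{k-1}^2.\tag{13}$$
*For the standard start, (11) also holds at $k=0$ with $a_0=0$.*

*Proof* The first formula in (11) is $As_k=g_{k+1}-g_k$ divided by $\sqrt{D_k}$. By (10), $a_k=-g_{k+1}^{\rm T}g_k/\|g_{k+1}\|^2$ and $q_k\alpha_k=-g_{k+1}^{\rm T}g_k/\|g_k\|^2$. These give the second formula in (11) and both formulas in (12). Thus $h_k^2=q_k(1+a_k)^2/a_k$, which is (13). For the standard start, use $D_0=\alpha_0\|g_0\|^2$ and $g_1^{\rm T}g_0=0$. □

When $t_k\equiv1/2$, identity (13) makes $h_k^2$ nondecreasing. It plays the role of the monotone quantities of Akaike [1] and Forsythe [7].

## 3 Convergence analysis

The first lemma shows that a step is efficient when consecutive gradients are almost opposite.

**Lemma 3.1** *If $k\ge1$ and $g_{k+1}\ne0$, then*
$$\mu F_{k+1}\le\|g_{k+1}\|^2\le h_k^2D_k,\qquad \mu F_{k+1}\le2(1-\gamma_k)h_k^2D_k.\tag{14}$$

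*Proof* The first chain follows from $\mu x^{\rm T}Ax\le\|Ax\|^2$ and $\nu_k\le h_k$. The segment from $x_k$ to $x_{k+1}$ contains a point $z$ with
$$Az=\frac{\|g_k\|\,\|g_{k+1}\|}{\|g_k\|+\|g_{k+1}\|}(u_k+u_{k+1}).$$
Since the line search is exact, $\mu F_{k+1}\le\mu z^{\rm T}Az\le\|Az\|^2\le2(1-\gamma_k)\|g_{k+1}\|^2$. □

The upper bound allows the weights to vary in any manner.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $\Lambda=\ln(1/\varepsilon)$. If Algorithm 1 uses weights with $|2t_k-1|\le\theta$ for all $k$, and $F_K>\varepsilon F_0$, then*
$$K\le C\big(\theta\kappa\Lambda+(\kappa\Lambda)^{2/3}+\sqrt\kappa\,\Lambda\big).$$

*Proof* Put $\Lambda_k=\ln(1+D_k/F_{k+1})$, so that $\sum_{k<K}\Lambda_k<\Lambda$. By (14), $\Lambda_k\ge\ln(1+1/\kappa)$ for $1\le k<K$. This settles the case $\theta>1/2$.

Assume $\theta\le1/2$. Classify the indices $1\le k<K$ by the running maximum
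$$H_k=\max_{1\le j\le k}h_j^2/\mu\le\kappa.$$
If $H_k\le1$, then $\Lambda_k\ge\ln2$, so there are at most $2\Lambda$ such indices. The others form blocks $\{k:\chi/2<H_k\le\chi\}$, where $\chi=2,4,8,\dots$ and $\chi<2\kappa$. A nonempty block is an interval $\{l,\dots,l+N\}$ on which $h_k^2\le\mu\chi$, and it satisfies $h_l^2>\mu\chi/2$. We claim that
$$N+1\le C\big(\theta\chi\Lambda+(\chi\Lambda)^{2/3}+\sqrt\chi\,\Lambda\big).\tag{15}$$
Summing (15) over $\chi$ proves the theorem.

Since $\Lambda\ge\ln2$, we may assume $N\ge\sqrt\chi$. The sums below run over $l<k\le l+N$. For these indices $q_k>0$, because $h_{k-1}\ge\nu_{k-1}>0$. Let $\bar a=N^{-1}\sum\ln a_k$. Multiplying the identities (13) and using the convexity of $\ln\cosh$, we obtain
$$2\ln\cosh(\bar a/2)\le N^{-1}\ln2-\ln(1-\theta^2)\le N^{-1}+2\theta^2.$$
The right side is at most $3/2$. Hence $|\bar a|\le C(N^{-1/2}+\theta)$.

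By (14), $\|g_{l+1}\|^2\le\mu\chi F_0$ and $\|g_{l+N+1}\|^2>\mu\varepsilon F_0$. Using (12) and $\chi\le N^2$, we get
$$\sum(1-\gamma_k)\le-\sum\ln\gamma_k=-N\bar a+\ln\frac{\|g_{l+1}\|}{\|g_{l+N+1}\|}\le C\big(\sqrt N+\theta N+\Lambda\big).$$
The inequality $\ln(1+z)\ge z/(1+z)$ and (14) give $1/\Lambda_k\le1+2\chi(1-\gamma_k)$. Therefore
$$N^2\le\Big(\sum\Lambda_k\Big)\Big(\sum\Lambda_k^{-1}\Big)\le\Lambda N+C\chi\Lambda\big(\sqrt N+\theta N+\Lambda\big).$$
One of the four terms on the right is at least $N^2/4$, and each case yields (15). □

## 4 Worst-case examples

Let $\mathcal N(t,\kappa,\varepsilon)$ be the least $K$ such that $F_K\le\varepsilon F_0$ for every run of Algorithm 1 with $t_k\equiv t$, in every dimension and with condition number at most $\kappa$. Let $\mathcal N_0(t,\kappa,\varepsilon)$ be the same quantity for runs with the standard start. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

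### 4.1 Runs with a constant convergence factor

The first and last terms of (6) come from dimensions two and three. The three-dimensional example is in the spirit of those for $t=1$ in [4, 12].

**Lemma 4.1** *There is an absolute constant $c>0$ such that, for $t\in[0,1]$, $\kappa\ge2$ and $0<\varepsilon\le1/2$,*
$$\mathcal N(t,\kappa,\varepsilon)\ge c\big(|2t-1|\kappa+\sqrt\kappa\big)\Lambda.$$
*For $t\le1/2$ the same bound holds for $\mathcal N_0$.*

*Proof* Let $0<\rho<1$. Suppose that $\Omega$ is orthogonal and that $A=(I-\rho\Omega)(I-\xi\Omega^{\rm T})$ is symmetric positive definite. Set
$$d_k=(\rho\Omega)^kd_0,\qquad g_k=-(I-\xi\Omega^{\rm T})d_k,\qquad x_k=A^{-1}g_k.$$
Then $x_{k+1}=x_k+d_k$, $d_{k+1}=-g_{k+1}+\rho\xi d_k$ and $F_k=\rho^{2k}F_0$. This is a run of Algorithm 1 provided that $d_0\neq0$ and
$$d_0^{\rm T}\Omega d_0=\xi\|d_0\|^2,\qquad t\,d_0^{\rm T}A\Omega d_0=-(1-t)\xi\,d_0^{\rm T}Ad_0.\tag{16}$$
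Indeed, the first condition gives $g_{k+1}^{\rm T}d_k=0$, and the second gives $t\beta_k^{\rm HS}=\rho\xi$. Put $r=\min\{t,1-t\}/\max\{t,1-t\}$.

For $t\le1/2$, take $\xi=r\rho$, $\Omega=\operatorname{diag}(1,-1)$ and $d_0=(\sqrt{1+\xi},\sqrt{1-\xi})^{\rm T}$. The eigenvalues of $A$ are $(1-\rho)(1-\xi)$ and $(1+\rho)(1+\xi)$. Substitution verifies (16).

For $t>1/2$, take $\xi=\rho$ and $\zeta=(1+r+(1-r)\rho)/2\in(\rho,1)$. Let $\Omega$ be the direct sum of a plane rotation with cosine $\zeta$ and the scalar $-1$. Take $d_0=(\sqrt{1+\rho},0,\sqrt{\zeta-\rho})^{\rm T}$. The eigenvalues of $A$ are $(1-\rho)(1-r\rho)$, twice, and $(1+\rho)^2$. The first condition in (16) is immediate. The second reduces to
$$(1-\rho)(\zeta+r\rho)=(1+\rho)(\zeta-\rho),$$
and both sides equal $(1+r)(1-\rho^2)/2$.

In either case the condition number increases continuously from $1$ to $\infty$ with $\rho$. Choose $\rho$ so that it equals $\kappa$. Then
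$$2\le\kappa\le\Big(\frac{1+\rho}{1-\rho}\Big)^2,\qquad \kappa\le\frac4{(1-\rho)(1-r\rho)}.$$
Hence $\rho>1/6$. Since $1-r\rho\ge\max\{1-\rho,|2t-1|\}$, we obtain $\ln(1/\rho)\le C/(|2t-1|\kappa+\sqrt\kappa)$. This proves the bound for $\mathcal N$.

For $t\le1/2$, start instead from $-A^{-1}d_0$, so that $d_0$ is the negative gradient. The first step multiplies $f$ by
$$1-\frac{\|d_0\|^4}{(d_0^{\rm T}Ad_0)(d_0^{\rm T}A^{-1}d_0)}=1-\frac{1-\rho^2}{1+2\rho\xi+\xi^2}\ge\rho^2.$$
The new gradient is orthogonal to $d_0$, so in the plane it is a nonzero multiple of $g_1$. All later iterates are the same multiple of those constructed above. □

### 4.2 A concentration lemma

The middle term of (6) requires many eigenvalues. We first show that a slowly moving solution of a three-term recurrence keeps a fixed fraction of its mass on one eigenvector. The quantities $E_k$ in the proof are modeled on Uhlenbeck's integrals of the Neumann system, whose discrete version is treated in [11]. Here they are only approximately conserved.

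We write $v(i)$ for the $i$th coordinate of a vector $v$.

**Lemma 4.2** *For each $B\ge1$ there are $c,C>0$ with the following property. Let $A$ be diagonal, with entries $\lambda_i$ at mutual distances at least $\Delta\in(0,1]$. Let $\psi_0,\dots,\psi_{N+1}$ be unit vectors satisfying*
$$A\psi_k=b_k\psi_{k+1}+e_k\psi_k+m_{k-1}b_{k-1}\psi_{k-1},\qquad1\le k\le N,\tag{17}$$
*where $e_k\in\mathbb R$ and all $b_k,m_k$ lie in $[1/B,B]$. Put*
$$v_k=\|\psi_{k+1}-\psi_k\|,\qquad q_k=b_k\psi_k^{\rm T}\psi_{k+1},\qquad \eta_k=v_k^2+|1-m_{k-1}|+|q_k-q_{k-1}|.$$
*If $\sum_{k=1}^N\eta_k\le B$ and $N\Delta\ge C$, then $\sum_{k=1}^N\psi_k(i)^2\ge cN$ for some $i$.*

*Proof* Implied constants depend only on $B$. Order the $\lambda_i$ increasingly, and set
$$W_k(i,j)=b_k\big(\psi_k(i)\psi_{k+1}(j)-\psi_k(j)\psi_{k+1}(i)\big),\qquad \Pi_k(i,j)=\psi_k(i)\psi_k(j).$$
By (17),
$$W_k(i,j)-m_{k-1}W_{k-1}(i,j)=(\lambda_j-\lambda_i)\Pi_k(i,j).\tag{18}$$
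In the Euclidean norm over pairs $i<j$, we have $\|W_k\|\le Bv_k\le2B$, $\|\Pi_k\|\le1$ and $\|\Pi_{k+1}-\Pi_k\|\le2v_k$. Take the inner product of (18) with $\Pi_k$ and sum by parts:
$$\Delta\sum_{k=1}^N\|\Pi_k\|^2\le O(1)+\sum_{k=1}^{N-1}\langle W_k,\Pi_k-m_k\Pi_{k+1}\rangle=O(1).$$
Since $2\|\Pi_k\|^2=1-\sum_i\psi_k(i)^4$, it follows that
$$\sum_{k=1}^N\Big(1-\max_i\psi_k(i)^2\Big)=O(1/\Delta).\tag{19}$$

Thus $\psi_k$ usually has one dominant coordinate. To show that such a coordinate persists, define
$$E_k(i)=b_k\psi_k(i)\psi_{k+1}(i)+\sum_{j\ne i}\frac{W_k(i,j)^2}{\lambda_j-\lambda_i}.$$
Write $m=m_{k-1}$. Multiply (18) by $(W_k(i,j)+mW_{k-1}(i,j))/(\lambda_j-\lambda_i)$ and sum over $j\ne i$. We have
$$\sum_j\psi_k(j)W_k(i,j)=q_k\psi_k(i)-b_k\psi_{k+1}(i),$$
$$\sum_j\psi_k(j)W_{k-1}(i,j)=b_{k-1}\psi_{k-1}(i)-q_{k-1}\psi_k(i).$$
Consequently,
$$E_k(i)-m^2E_{k-1}(i)=m(1-m)b_{k-1}\psi_{k-1}(i)\psi_k(i)+(q_k-mq_{k-1})\psi_k(i)^2=O(\eta_k).\tag{20}$$

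Fix a small $\eta>0$ depending on $B$. Split $\{1,\dots,N\}$ into $\lceil B/\eta\rceil$ intervals of nearly equal length. One of them, say $J$, satisfies $\sum_{k\in J}\eta_k\le\eta$. If $C$ is large, then $|J|\ge\eta N/(4B)$.

Call $k$ *good* if $v_k^2\le\eta^2\Delta$ and $\max_i\psi_k(i)^2\ge1/2$. By the hypothesis and (19), only $O(1/(\eta^2\Delta))$ indices are not good. For large $C$, at least half of the indices in $J$ are therefore good. At a good index,
$$E_k(i)=b_k\psi_k(i)^2+O(\eta)\quad\text{for every } i.$$

Let $l$ be the first good index of $J$, and choose $i$ with $\psi_l(i)^2\ge1/2$. Iterating (20) gives $E_k(i)=E_l(i)+O(\eta)$ for all $k\in J$ with $k\ge l$. If $\eta$ is small enough, every good $k\in J$ then satisfies $\psi_k(i)^2\ge1/(4B^2)$. Summing over these indices proves the lemma. □

### 4.3 Runs that give the exponent 2/3

Call a rule for the weights *continuous* if, for each fixed $A$, the weight $t_k$ is a continuous function of the history $x_0,\dots,x_{k+1}$ of a run that has not terminated. The rule may depend on $A$ and on $k$. In particular, every prescribed sequence is a continuous rule.

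We use coordinates $0,1,\dots,n$, the standard start, and the data
$$A=\operatorname{diag}(\mu,1+\Delta,\dots,1+n\Delta),\qquad g_0=(1,\sqrt{\omega_1},\dots,\sqrt{\omega_n})^{\rm T},\tag{21}$$
where $\omega$ lies in the probability simplex. The parameters, including a level $R$ and an integer horizon $K$, satisfy
$$\delta:=n\Delta\le\tfrac1{16},\qquad R=M/\Delta,\quad M\ge1,\qquad \mu R^2\le1,\qquad 1\le K\le n/\Delta.\tag{22}$$
In particular, $R\ge16$ and $\mu\le\mu R\le\delta$.

For these data $\alpha_0\le2$, $D_0\le4$ and $g_1(0)\ge1/2$. Hence $h_0=\nu_0\ge1/4$. If all weights lie in $(0,1)$, then (10) and (11) show by induction that the run never terminates and that $h_k>0$.

Put $S_k=\|w_k\|^2$. Then $S_0=\alpha_0\le2$, and (8) and (9) give
$$S_k=\alpha_k+\sigma_kS_{k-1},\qquad \sigma_k:=t_{k-1}^2h_{k-1}^2\alpha_k\le\Big(\frac{1+\theta_{k-1}}{1-\theta_{k-1}}\Big)^2.\tag{23}$$
Call $k$ *admissible* if $k\le K$ and $S_0,\dots,S_k\le R$.

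The idea of the next lemma is as follows. Fast progress in coordinate $0$ requires $S_k$ to become large. Before that can happen, the gradient must concentrate on one of the other coordinates for a long time. A suitable choice of $\omega$ prevents this.

**Lemma 4.3** *For $\tau,h_*>0$ there are constants $M,C$ with the following property. Assume (21), (22) and $\delta\le h_*/2$. Let a continuous rule produce weights with $t_k\ge\tau$ and $\theta_k\le1/R$. Suppose that $h_k\ge h_*$ for every $\omega$ and every admissible $k$. Then, for some $\omega$,*
$$F_K\ge e^{-C\mu RK}F_0.$$

*Proof* Implied constants depend only on $\tau$ and $h_*$. The constant $M$ is chosen last.

*Step 1: choice of the starting point.* For $1\le i\le n$, put $o_i(\omega)=\sum_{k=1}^Ku_k(i)^2$. This function is continuous and nonnegative, and it vanishes when $\omega_i=0$. The sets
$$Z_i=\{\omega:o_i(\omega)=\max_{1\le j\le n}o_j(\omega)\}$$
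are therefore closed, and every $\omega$ lies in some $Z_i$ with $\omega_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [10] states that closed subsets of a simplex with this covering property have a common point. Fix such a point $\omega$. All the $o_i$ are then equal, so
$$\sum_{k=1}^Ku_k(i)^2\le K/n\le R/M,\qquad 1\le i\le n.\tag{24}$$

*Step 2: the slow coordinate.* Let $k_*$ be the last admissible index. For $1\le k\le k_*$, we have $h_k\asymp q_k\asymp1$. Hence $a_k\asymp\nu_k\asymp1$ by (13) and (11). By (9), $\alpha_k\asymp1$ for $1\le k\le k_*+1$.

For $0\le k\le k_*$, we have $h_k=u_{k+1}^{\rm T}(A-I)w_k$ and $\sum_{i\ge1}w_k(i)^2\le1$. It follows that
$$|h_k+(1-\mu)u_{k+1}(0)w_k(0)|\le\delta.$$
Thus $|u_{k+1}(0)w_k(0)|\asymp1$. In particular, $|w_k(0)|$ is bounded below, and
$$S_k\asymp w_k(0)^2\asymp u_{k+1}(0)^{-2}.\tag{25}$$
This gives
$$|g_{k+1}(0)-g_k(0)|=\frac{\mu|w_k(0)|}{\nu_k|u_{k+1}(0)|}\,|g_{k+1}(0)|\le C\mu R\,|g_{k+1}(0)|.\tag{26}$$
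If $k_*=K$, then $|g_K(0)|\ge(1+C\mu R)^{-K}$. Since $F_K\ge g_K(0)^2/\mu$ and $F_0\le(1+\mu)/\mu$, the lemma follows. It remains to exclude $k_*<K$.

*Step 3: estimates before the level $R$ is crossed.* Suppose $k_*<K$, so that $S_{k_*+1}>R$. By (23), $S_k\le S_{k-1}+O(1)$ for $1\le k\le k_*+1$. Recall that $S_0\le2$. For large $M$ there is therefore an interval $J=\{l,\dots,k_*\}$, with $l\ge2$ and $|J|\asymp R$, such that
$$R/2\le S_k\le R\qquad(l-1\le k\le k_*).$$

For $k\in J$, (23) gives
$$\ln\sigma_k=\ln(S_k/S_{k-1})+O(1/R),\qquad \ln\sigma_k\le-4|\theta_{k-1}|+O(1/R).$$
The first relation telescopes to $\sum_J\ln\sigma_k=O(1)$. Combining this with the second, we find
$$\sum_{k\in J}\big(|\ln\sigma_k|+|\theta_{k-1}|\big)=O(1).\tag{27}$$

Since $\mu R^2\le1$, (26) implies $|g_{k_*+1}(0)|\asymp|g_l(0)|$. By (25), $\|g_{k_*+1}\|\asymp\|g_l\|$. Also $q_k\alpha_k=\sigma_k(1-t_{k-1})/t_{k-1}$, so (12) becomes
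$$\ln\gamma_k=\ln a_k+\ln\frac{\|g_{k+1}\|}{\|g_k\|},\qquad 2\ln\gamma_k=\ln a_k+\ln\sigma_k+O(|\theta_{k-1}|).$$
Subtract the first relation from the second and sum over $J$. This gives $\sum_J\ln\gamma_k=O(1)$, and all terms of this sum are nonpositive. The second relation and (27) now yield
$$\sum_{k\in J}\big((1-\gamma_k)+|\ln a_k|\big)=O(1).\tag{28}$$

*Step 4: contradiction.* Set $\psi_k=(-1)^ku_k$. Apply $A$ to (8) and use (11). For $k\in J$, this gives (17) with
$$b_k=\nu_k/\sqrt{\alpha_k}\asymp1,\qquad m_k=t_k(1+a_k)\asymp1.$$
Here $v_k^2=2(1-\gamma_k)$, and $b_k\gamma_k$ equals the number $q_k$ of (10). By (13),
$$q_{k+1}=(1-\theta_k^2)\cosh^2\!\big(\tfrac12\ln a_k\big)\,q_k.$$
Thus $|1-m_k|+|q_{k+1}-q_k|=O(|\theta_k|+|\ln a_k|)$. By (27) and (28), $\sum_J\eta_k=O(1)$.

Since $|J|\Delta\asymp M$, Lemma 4.2 applies when $M$ is large. It gives a coordinate $i$ with $\sum_Ju_k(i)^2\ge cR$, where $c$ does not depend on $M$. For $i=0$ this sum is $O(1)$ by (25). For $i\ge1$ it is at most $R/M$ by (24). Both cases are impossible for large $M$. □

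For weights very close to $1/2$, the hypothesis $h_k\ge h_*$ follows directly from (13). For weights anywhere in $[\tau,1/2]$, we obtain it by narrowing the cluster of eigenvalues.

**Lemma 4.4** *For $0<\tau\le1/2$ there is $c_1>0$ with the following property. Assume (21), (22), $\delta\ln R\le c_1$ and $\tau\le t_k\le1/2$ for all $k$. Then $h_k\ge\sqrt\tau/3$ for every admissible $k$.*

*Proof* Implied constants depend only on $\tau$, and $\delta$ is small when $c_1$ is small. A prime denotes deletion of coordinate $0$. Put
$$p_k=u_{k+1}(0)^2,\qquad z_k=\|u_{k+1}'\wedge w_k'\|,$$
where $\|u\wedge w\|^2=\|u\|^2\|w\|^2-(u^{\rm T}w)^2$.

At an admissible index, $\mu S_k\le\delta$. Hence $\|w_k'\|^2$ and $\|Aw_k\|^2$ both equal $1+O(\delta)$. Moreover,
$$-u_{k+1}(0)w_k(0)=(u_{k+1}')^{\rm T}w_k'=h_k+O(\delta),\qquad u_{k+1}^{\rm T}Au_{k+1}=1-p_k+O(\delta).$$
It follows that
$$p_k+h_k^2=1-z_k^2+O(\delta),\qquad p_kS_k=1-z_k^2+O(\delta).\tag{29}$$

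Suppose that $k+1$ is admissible and $z_k\le2/3$. Then both left sides in (29) are at least $1/2$. By (9),
$$1/\alpha_{k+1}=1-p_k-(2t_k-t_k^2)h_k^2+O(\delta)=(1-t_k)^2h_k^2+z_k^2+O(\delta).$$
The first expression is at most $1-\tau/3$. If $z_k\ge1/2$, the second is at least $t_k^2h_k^2+1/5$. Since $t_k^2h_k^2\le1/2$, (23) gives
$$1/S_{k+1}\le1-\tau/3,\qquad\text{and}\qquad S_{k+1}\le5+\tfrac34S_k\ \text{ if } z_k\ge\tfrac12.\tag{30}$$

By (11), $\nu_{k+1}u_{k+2}=Aw_{k+1}+u_{k+1}/\sqrt{\alpha_{k+1}}$. Take the exterior product of the primed part with $w_{k+1}'$, and separately take the squared norm of the whole identity. With (8) and (9), we obtain
$$\nu_{k+1}z_{k+1}\le t_kh_kz_k+\delta,$$
$$\nu_{k+1}^2=t_k^2h_k^2+\|Aw_{k+1}\|^2-u_{k+1}^{\rm T}Au_{k+1}=t_k^2h_k^2+p_k+O(\delta).$$
As $\tau^2/2\le t_k^2h_k^2+p_k\le2$, these imply
$$z_{k+1}\le(1-p_k/4)z_k+O(\delta).\tag{31}$$
At the initial step, $w_0$ is parallel to $u_0$, so (11) gives $z_0\le\delta/\nu_0\le4\delta$.

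Suppose that some admissible $k$ has $z_k>2/3$, and take the first one. Let $j<k$ be the last index with $z_j<1/2$. By (30), $S_i\le21$ whenever $j+1+4\ln R\le i<k$. At those indices $p_i\ge1/42$, so (31) gives $z_{i+1}\le z_i$. Each of the other $O(\ln R)$ steps from $j$ to $k$ increases $z_i$ by at most $O(\delta)$. Hence $z_k\le1/2+O(\delta\ln R)$, a contradiction for small $c_1$.

Thus $z_k\le2/3$ at every admissible index. For admissible $k\ge1$, (29) and (30) give
$$h_k^2=(1-z_k^2)(1-1/S_k)+O(\delta)\ge\tau/9.$$
For $k=0$, use $h_0\ge1/4$. □

**Theorem 4.1** *Consider Algorithm 1 with the standard start and a continuous rule.*

(i) *There are absolute constants $c,C>0$ such that the following holds. If $1\le K\le c\kappa$ and the rule satisfies $|2t_k-1|\le c/\sqrt K$, then there is a run in dimension $\lceil\sqrt K\rceil+1$, with condition number at most $\kappa$, for which*
$$F_K\ge\exp(-CK^{3/2}/\kappa)\,F_0.$$

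(ii) *For each $\tau\in(0,1/2]$ there is $c_\tau>0$ such that the following holds. If $\kappa\ge2$ and the rule satisfies $\tau\le t_k\le1/2$, then some run with condition number at most $\kappa$ needs at least $c_\tau\kappa^{2/3}(\ln\kappa)^{-1/3}$ iterations to halve $f$.*

*Proof* Use (21) with $\mu=2/\kappa$. Under (22), the condition number is at most $\kappa$.

(i) Take $n=\lceil\sqrt K\rceil$ and $\delta=1/16$. Let $M$ be given by Lemma 4.3 for $\tau=1/4$ and $h_*=1/8$. Then $R=16Mn\le32M\sqrt K$. For small $c$, (22) holds and $|\theta_k|\le1/R$. By (13),
$$h_k^2\ge(1-K/R^2)h_0^2\ge1/64\qquad(k\le K).$$
Lemma 4.3 gives the assertion.

(ii) It suffices to treat large $\kappa$, since at least one iteration is always needed. Take $c_1$ from Lemma 4.4, and $M$ from Lemma 4.3 with $h_*=\sqrt\tau/3$. Set
$$\delta=\frac{c_1}{\ln\kappa},\qquad K=\big\lfloor c_2\kappa^{2/3}(\ln\kappa)^{-1/3}\big\rfloor,\qquad n=\lceil\sqrt{\delta K}\rceil.$$
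For large $\kappa$ we have $R\le2M\sqrt{K/\delta}\le\kappa$ and $\delta\le h_*/2$, and (22) holds. Both lemmas therefore apply. Since $\mu RK\le4Mc_1^{-1/2}c_2^{3/2}$, a small enough $c_2=c_2(\tau)$ gives $F_K>F_0/2$. □

We can now combine the upper and lower bounds.

**Theorem 4.2** *For all $t\in[0,1]$, $\kappa\ge2$ and $0<\varepsilon\le1/2$, with $\Lambda=\ln(1/\varepsilon)$,*
$$\mathcal N(t,\kappa,\varepsilon)\asymp|2t-1|\,\kappa\Lambda+(\kappa\Lambda)^{2/3}+\sqrt\kappa\,\Lambda,$$
*where the implied constants are absolute. For $t\le1/2$ the same formula holds for $\mathcal N_0(t,\kappa,\varepsilon)$.*

*Proof* Theorem 3.1 gives the upper bound. Put $X=(\kappa\Lambda)^{2/3}$. If $X\le|2t-1|\kappa\Lambda+\sqrt\kappa\Lambda$, Lemma 4.1 gives the lower bound.

Otherwise $|2t-1|<X^{-1/2}$ and $X<\kappa$. Let $K=\lfloor c_0X\rfloor$, where $c_0$ is a small absolute constant. If $K\ge1$, Theorem 4.1(i) applies and gives a run with the standard start for which
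$$F_K\ge\exp(-Cc_0^{3/2}\Lambda)F_0>\varepsilon F_0.$$
If $K=0$, the inequality $F_K>\varepsilon F_0$ is trivial. In both cases $\mathcal N\ge\mathcal N_0\ge K+1>c_0X$. □

## 5 Conclusions

We have determined, up to absolute constants, the worst-case complexity of the directions (3) with a constant weight in $[0,1]$, on convex quadratics with exact line searches and an arbitrary initial descent direction. At fixed accuracy the best order is $\kappa^{2/3}$, and it is attained precisely when $|2t-1|=O(\kappa^{-1/3})$. Among weights $t\le1/2$, which guarantee a descent constant of at least $1/2$, the standard start gives no improvement in order. Continuous adaptation within a fixed interval $[\tau,1/2]$ gains at most a factor $(\ln\kappa)^{1/3}$.

Two questions remain. First, Theorem 4.2 does not determine $\mathcal N_0$ for fixed $t\in(1/2,1)$. At $t=1$ the standard start gives the classical method, so (6) cannot describe $\mathcal N_0$ on the whole interval. Second, we do not know whether the logarithm or the condition $t_k\ge\tau$ can be removed from Theorem 4.1(ii).
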